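# Approximating the Cut-Norm via One Gaussian Integral

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alon and Naor gave a randomized polynomial time algorithm that approximates the cut-norm of a real matrix, in expectation, within the factor $\rho=\frac{2}{\pi}\ln(1+\sqrt2)>0.56$. Its analysis relies on Krivine's construction of new vectors as infinite series of tensor powers. We prove the same theorem, with the same constant, replacing this construction by the formula for the mean of the exponential of a Gaussian variable. The new vectors are just the hyperbolic sine and the sine of a random projection of the old ones, suitably scaled. Since they can be sampled, the proof also gives an explicit rounding formula with no preprocessing step, which achieves the factor $\rho-\epsilon$ in time polynomial in the input size and $1/\epsilon$.

## 1 Introduction

Let $A=(a_{ij})$ be a real $n$ by $m$ matrix. For a set $I$ of rows and a set $J$ of columns put $A(I,J)=\sum_{i\in I,j\in J}a_{ij}$. The largest value of $|A(I,J)|$ is the *cut-norm* $\|A\|_C$, which underlies the matrix decompositions of Frieze and Kannan [6]. A closely related norm, $\|A\|_{\infty\mapsto1}$, is the value of the program

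$$\text{Maximize}\quad\sum_{ij}a_{ij}x_iy_j\quad\text{over}\quad x_i,y_j\in\{-1,1\}.\tag{1}$$

Allowing vectors in place of signs gives a semidefinite program whose value is at least as large:

$$\text{Maximize}\quad\sum_{ij}a_{ij}\,u_i\cdot v_j\quad\text{over unit vectors}\quad u_i,v_j.\tag{2}$$

The Gram matrix of a feasible solution of (2) within an additive error $\delta$ of the optimum can be found in time polynomial in the input length and $\log(1/\delta)$, see [9]. This is the only result beyond elementary probability and linear algebra that we use.

Throughout the paper

$$c=\ln(1+\sqrt2),\qquad\rho=\frac{2c}{\pi}=0.56109\ldots,$$

so that $\sinh c=1$ and $c<\pi/2$. The main theorem of Alon and Naor ([1], Theorem 4.3 and Subsection 4.4) states that any solution of (2) can be rounded efficiently to random signs whose expected value in (1) is $\rho$ times its own, and hence that both norms have randomized $\rho$-approximation algorithms. Our purpose is to simplify its proof.

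The theorem contains Grothendieck's Inequality [8] with Krivine's constant $1/\rho$ [13]. The inequality has several short proofs with worse constants (see [2], [16] and Section 3 of [1]). For Krivine's constant, the proofs in [1], in the surveys [12], [14] and in the elementary account [5] all share one main step, which is to find unit vectors $u_i',v_j'$ with

$$u_i'\cdot v_j'=\sin(c\,u_i\cdot v_j).$$

One expands the sine in a power series, represents each monomial by tensor powers, distributes the coefficients and their signs between the two sides, and sums a second series to find the norms. The resulting vectors lie in an infinite direct sum, so the algorithm has to recover a finite dimensional copy of them. This is done by a second semidefinite program in [1], or by a Cholesky factorization, as noted in [12]. The shortest version known to us works directly with the Gram matrix of the new vectors. It still expands this matrix in a power series, and applies the Schur product theorem to the terms.

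Here the step is carried out by a single integral. If $G$ is a Gaussian vector with independent centered coordinates of variance $c$, then the random variables

$$e^{-c/2}\sinh(G\cdot u_i)\qquad\text{and}\qquad e^{c/2}\sin(G\cdot v_j)$$

have variance 1 and covariance $\sin(c\,u_i\cdot v_j)$. The verification uses no series expansion, no tensor product and no Schur product. Moreover, these variables can be sampled directly. Thus, at an arbitrarily small loss in the constant, the computation of new vectors can be dropped from the algorithm as well.

The choice of $c$, and the plan of making the inner products equal to $\sin(c\,u_i\cdot v_j)$ before cutting by a random hyperplane, are Krivine's. The signs in Theorem 2.3 have the same distribution as those in [1]. The integral is classical too: it is the odd part of the product formula for Wick exponentials, and the Wiener chaos decomposition identifies our variables with Krivine's series (see [11] for these notions, which we do not need). What we add is the observation that this formula, taken at real and at imaginary vectors, does all the work of the construction.

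Section 2 contains the rounding and its analysis, and Section 3 deduces the approximation algorithms. Together they prove the theorem in full. The explicit rounding formula is given in Section 4, and Section 5 contains some remarks.

## 2 Rounding with a sine and a hyperbolic sine

Let $G\in R^p$ have independent normal coordinates of mean 0 and variance $c$. For unit vectors $u,v\in R^p$ define the real random variables

$$P(u)=e^{-c/2}\sinh(G\cdot u),\qquad Q(v)=e^{c/2}\sin(G\cdot v).$$

**Lemma 2.1** *For all unit vectors $u,v\in R^p$,*

$$E[P(u)P(v)]=E[Q(u)Q(v)]=\sinh(c\,u\cdot v),\qquad E[P(u)Q(v)]=\sin(c\,u\cdot v).$$

**Proof:** Extend the dot product to complex vectors bilinearly, without conjugation. A centered normal variable $g$ of variance $c$ satisfies $E[e^{sg}]=e^{cs^2/2}$ for every complex $s$. By independence, $E[e^{\pm G\cdot w}]=e^{c\,w\cdot w/2}$ for every complex vector $w$. Since $2\sinh\alpha\sinh\beta=\cosh(\alpha+\beta)-\cosh(\alpha-\beta)$, it follows that

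$$E[\sinh(G\cdot w)\sinh(G\cdot w')]=e^{c(w\cdot w+w'\cdot w')/2}\,\sinh(c\,w\cdot w').\tag{3}$$

Let $\iota=\sqrt{-1}$, and recall that $\sinh(\iota t)=\iota\sin t$. Take $(w,w')$ to be $(u,v)$, $(\iota u,\iota v)$ and $(u,\iota v)$. The exponential factor in (3) is then $e^{c}$, $e^{-c}$ and $1$, respectively, and we obtain the three identities. $\Box$

We also need the familiar hyperplane identity of [8], [7].

**Lemma 2.2** *If $a,b\in R^N$ are nonzero, $N\ge2$, and $z$ is a standard Gaussian vector in $R^N$, then*

$$E[\mathrm{sign}(a\cdot z)\,\mathrm{sign}(b\cdot z)]=\frac2\pi\arcsin\frac{a\cdot b}{\|a\|\,\|b\|}.$$

**Proof:** Let $\theta$ be the angle between $a$ and $b$. The projection of $z$ on a plane containing them has a uniformly distributed direction, and the two signs differ on two arcs of directions, each of length $\theta$. The expectation is therefore $1-2\theta/\pi=\frac2\pi\arcsin(\cos\theta)$. $\Box$

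**Theorem 2.3** *Given unit vectors $u_1,\ldots,u_n,v_1,\ldots,v_m\in R^p$, one can sample, in polynomial time, signs $x_i,y_j\in\{-1,1\}$ such that $E[x_iy_j]=\rho\,u_i\cdot v_j$ for all $i,j$. In particular, for every real matrix $(a_{ij})$,*

$$E\Big[\sum_{ij}a_{ij}x_iy_j\Big]=\rho\sum_{ij}a_{ij}\,u_i\cdot v_j.$$

**Proof:** Let $W$ be the random column vector $(P(u_1),\ldots,P(u_n),Q(v_1),\ldots,Q(v_m))$. The matrix $M=E[WW^T]$ is positive semidefinite, and Lemma 2.1 lists its entries. Compute a Cholesky factorization $M=LL^T$, pick a standard Gaussian vector $z\in R^{n+m}$, and let $x_1,\ldots,x_n,y_1,\ldots,y_m$ be the signs of the coordinates of $Lz$. The rows of $L$ are unit vectors, as $\sinh c=1$. By Lemma 2.2, and since $c<\pi/2$,

$$E[x_iy_j]=\frac2\pi\arcsin\big(\sin(c\,u_i\cdot v_j)\big)=\rho\,u_i\cdot v_j.\qquad\Box$$

## 3 Approximating the cut-norm

**Theorem 3.1** *There are randomized polynomial time algorithms which, given a real $n$ by $m$ matrix $A$, find signs $x_i,y_j$ and sets $I,J$ satisfying*

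$$E\Big[\sum_{ij}a_{ij}x_iy_j\Big]\ge\rho\,\|A\|_{\infty\mapsto1},\qquad E\,|A(I,J)|\ge\rho\,\|A\|_C.$$

**Proof:** For the first assertion, solve (2) and apply Theorem 2.3. If the solution is regarded as exact, as in Section 4 of [1], nothing more is needed.

To allow for the error of the solver, assume $A\ne0$ and put $q=2^{-n-m}$. Solve (2) within $\delta=\frac q3\max|a_{ij}|\le\frac q3\|A\|_{\infty\mapsto1}$, and output the better of the rounded solution and an independent, uniformly random choice of signs. The latter equals a fixed optimal solution with probability $q$. Hence the expected ratio to the optimum is at least

$$q+(1-q)(\rho-q/3)\ge\rho+q/10.$$

For the second assertion introduce two more signs $x_0,y_0$, and let $I=\{i:x_i\ne x_0\}$ and $J=\{j:y_j\ne y_0\}$. Then

$$\frac14\sum_{i=1}^n\sum_{j=1}^m a_{ij}(x_i-x_0)(y_j-y_0)=x_0y_0\,A(I,J).\tag{4}$$

The left hand side is a bilinear form in $(x_0,\ldots,x_n)$ and $(y_0,\ldots,y_m)$. Every pair $I,J$ occurs with both values of $x_0y_0$, so the maximum of this form is $\|A\|_C$. Apply the first algorithm to it, and output $I$ and $J$. $\Box$

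Identity (4) expresses the device, used in [1], of adding a row and a column to $A$.

Since $|A(I,J)|$ never exceeds $\|A\|_C$, for any $0<\rho'<\rho$ one run gives $|A(I,J)|\ge\rho'\|A\|_C$ with probability at least $\rho-\rho'$. Thus the best of $O(k)$ runs has value at least $0.561\,\|A\|_C$ with probability at least $1-2^{-k}$.

**Remark:** Like [1], we describe the rounding in real arithmetic. For rational input, the spare term $q/10$ pays for finite precision. Indeed, adding $\eta>0$ to the diagonal of $M$ changes each $E[x_iy_j]$ by $O(\eta)$ and makes all eigenvalues at least $\eta$. Then $Lz$ can be computed within $\eta$, except with probability $\eta$, in time polynomial in the input length and $\log(1/\eta)$. Each coordinate of $Lz$ is normal with variance at least 1, so its sign is affected with probability $O(\eta)$. It suffices to let $\eta$ be a small constant multiple of $q/(nm)$.

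## 4 Avoiding the factorization

The matrix $M$ was used only to produce a Gaussian vector with the same covariances as $W$. A random combination of independent copies of $W$ serves almost as well. Let $G_1,\ldots,G_N$ be copies of $G$, where $N\geq 2$, and let $z_1,\ldots,z_N$ be standard normal variables, all independent. Define

$$x_i=\mathrm{sign}\sum_{k=1}^Nz_k\sinh(G_k\cdot u_i),\qquad y_j=\mathrm{sign}\sum_{k=1}^Nz_k\sin(G_k\cdot v_j).\tag{5}$$

Each sign now depends only on its own vector and on the common random choices.

**Proposition 4.1** *There is an absolute constant $K$ such that for all unit vectors $u_i,v_j$ the signs (5) satisfy*

$$\big|E[x_iy_j]-\rho\,u_i\cdot v_j\big|\le K/\sqrt N.$$

**Proof:** Fix $i,j$ and put $t=u_i\cdot v_j$. Let $a,b\in R^N$ list the values of $P(u_i)$ and of $Q(v_j)$ at $G_1,\ldots,G_N$. These vectors are almost surely nonzero, and $x_i=\mathrm{sign}(a\cdot z)$, $y_j=\mathrm{sign}(b\cdot z)$. Conditioning on the $G_k$ and using Lemma 2.2, we get $E[x_iy_j]=E[\Phi(T)]$, where

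$$T=\frac1N(a\cdot a,\ b\cdot b,\ a\cdot b),\qquad\Phi(\alpha,\beta,\gamma)=\frac2\pi\arcsin\frac{\gamma}{\sqrt{\alpha\beta}}.$$

By Lemma 2.1 the mean of $T$ is $\tau=(1,1,\sin ct)$, and $\Phi(\tau)=\rho t$.

All implied constants below are absolute. As $|\sin ct|\le\sin c<1$, the gradient of $\Phi$ is $O(1)$ on a ball of fixed radius around $\tau$. When $T$ is outside this ball we use $|\Phi|\le1$. In both cases $|\Phi(T)-\Phi(\tau)|=O(\|T-\tau\|)$. Finally, $T$ is an average of $N$ independent copies of $(P(u_i)^2,Q(v_j)^2,P(u_i)Q(v_j))$. The fourth moments of $P(u_i)$ and $Q(v_j)$ are finite and do not depend on the unit vectors, so $E\|T-\tau\|^2=O(1/N)$. The result follows by the Cauchy–Schwarz inequality. $\Box$

Every $|a_{ij}|$ is at most each of the two norms of $A$. Using (5) in place of Theorem 2.3 therefore changes the expected value of (1), or of (4), by at most $Knm/\sqrt N$ times the optimum. With $N=O((nm/\epsilon)^2)$ we obtain $(\rho-\epsilon)$-approximation algorithms for both norms. For $\epsilon=0.001$ the ratio still exceeds $0.56$.

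## 5 Concluding remarks

- The appearance of the sine in Lemma 2.1 has a direct explanation. Weighting the distribution of $G$ by the density $e^{G\cdot u-c/2}$ translates $G$ by $cu$. This shifts the phase of $\sin(G\cdot v)$ by exactly $c\,u\cdot v$, a quantity linear in the inner product.

- Alon and Naor also show that computing the cut-norm is MAX SNP hard, by a reduction from MAX CUT that needs no simplification. Each edge $\{k,l\}$ of a graph contributes the two rows $\pm(e_k-e_l)$. Their sums over a set $J$ of vertices are $1$ and $-1$ if the edge has exactly one end in $J$, and are 0 otherwise. So the cut-norm of the matrix is the size of a maximum cut.

- Sines and exponentials of Gaussian projections are used as random features for kernels in [15] and [4]. Sums of independent copies, as in (5), are used in [17] and [10] to approximate limiting Krivine schemes, with summands specified by Hermite expansions.

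- The constant $\rho$ is not optimal, as shown in [3] by a considerably longer argument. The computer-assisted bounds of [10] place Grothendieck's constant between $1.773$ and $1.7799$, so no rounding can guarantee a fraction $0.565$ of the value of (2) for all matrices. It would be interesting to know whether an explicit rule like (5) gives a short proof of some ratio larger than $\rho$.

## References

[1] N. Alon and A. Naor, Approximating the cut-norm via Grothendieck's inequality, SIAM J. Comput. 35 (2006), 787–803. Section and theorem numbers refer to the draft version.

[2] R. C. Blei, An elementary proof of the Grothendieck inequality, Proc. Amer. Math. Soc. 100 (1987), 58–60.

[3] M. Braverman, K. Makarychev, Y. Makarychev and A. Naor, The Grothendieck constant is strictly smaller than Krivine's bound, Forum Math. Pi 1 (2013), e4.

[4] K. Choromanski et al., Rethinking attention with Performers, Proc. ICLR, 2021.

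[5] S. Friedland, L.-H. Lim and J. Zhang, An elementary and unified proof of Grothendieck's inequality, Enseign. Math. 64 (2018), 327–351.

[6] A. M. Frieze and R. Kannan, Quick approximation to matrices and applications, Combinatorica 19 (1999), 175–220.

[7] M. X. Goemans and D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, J. ACM 42 (1995), 1115–1145.

[8] A. Grothendieck, Résumé de la théorie métrique des produits tensoriels topologiques, Bol. Soc. Mat. São Paulo 8 (1953), 1–79.

[9] M. Grötschel, L. Lovász and A. Schrijver, The ellipsoid method and its consequences in combinatorial optimization, Combinatorica 1 (1981), 169–197.

[10] S. Heilman, C. Jones and G. Malavolta, Primal/dual method for the Grothendieck constant, arXiv:2610.10477 (2026).

[11] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

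[12] S. Khot and A. Naor, Grothendieck-type inequalities in combinatorial optimization, Comm. Pure Appl. Math. 65 (2012), 992–1035.

[13] J. L. Krivine, Sur la constante de Grothendieck, C. R. Acad. Sci. Paris Sér. A-B 284 (1977), 445–446.

[14] G. Pisier, Grothendieck's theorem, past and present, Bull. Amer. Math. Soc. 49 (2012), 237–323.

[15] A. Rahimi and B. Recht, Random features for large-scale kernel machines, Advances in Neural Information Processing Systems 20, 2007.

[16] R. E. Rietz, A proof of the Grothendieck inequality, Israel J. Math. 19 (1974), 271–276.

[17] R. Saha, A. Li, A. Xue, S. Chaudhuri, A. Klivans, P. K. Kothari and R. Meka, New lower and upper bounds for the Grothendieck constant, arXiv:2608.11158 (2026).
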